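\documentclass[a4paper,envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\eps}{\epsilon}
\newcommand{\PPAD}{\ensuremath{\mathtt{PPAD}}}
\newcommand{\NP}{\ensuremath{\mathtt{NP}}}
\newcommand{\sbf}{\mathbf{s}}
\newcommand{\pbf}{\mathbf{p}}
\newcommand{\xbf}{\mathbf{x}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

\begin{document}

\title{Classifying Interaction Graphs for Approximate Equilibria in Polymatrix Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We ask which interaction graphs allow a quasi-polynomial time approximation scheme (QPTAS) for equilibria of polymatrix games with $n$ players, $m$ actions each, and total payoffs in $[0,1]$. The answer is governed by $\kappa=w+\min(\sigma,m)$. Here $w$ is the treewidth, and $\sigma$ is the number of legs of the largest \emph{spider} (a star with each edge subdivided once) contained in the graph.

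In the first part, we show that for \emph{every} graph and every $m\ge16$, End-of-Line instances of size $\kappa^{\Omega(1)}$ reduce in randomised polynomial time to finding a $10^{-7}$-Nash equilibrium on that graph. In the second part, we find an $\eps$-well-supported equilibrium deterministically in time $2^{\poly(\kappa,1/\eps,\log nm)}$. We also handle constraints on supports, payoffs and welfare, up to an additive error of $\eps$ per player, in time $2^{(\kappa+1)^{O(1/\eps)}\log^4(nm)}$. Under the exponential time hypothesis, this doubly exponential dependence on $1/\eps$ is necessary.

Thus, for $m\ge16$, if End-of-Line needs circuits of size $2^{N^{\Omega(1)}}$, then a QPTAS exists exactly when $\kappa$ is polylogarithmic. Unconditionally, a minor-closed class of graphs has a QPTAS if it omits some spider, and is \PPAD-complete for a constant $\eps$ otherwise.
\end{abstract}

\section{Introduction}

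A \emph{polymatrix game} has a player on each vertex of a graph and a two-player game on each edge. A player commits to one mixed strategy for all of her edges, and collects the sum of what they pay her. We write $n$ for the number of players and $m$ for the number of actions per player, and we take each player's total payoff to lie in $[0,1]$.

In an \emph{$\eps$-Nash equilibrium} ($\eps$-NE), nobody gains more than $\eps$ by deviating. In an \emph{$\eps$-well-supported} equilibrium ($\eps$-WSNE), this holds for every action that is played. Finding either is \PPAD-complete for a constant $\eps$~\cite{R15,DFHM}. When the graph is a single edge, however, there is a quasi-polynomial time approximation scheme (QPTAS)~\cite{LMM}. We would like to know where, between these extremes, the problem becomes hard.

\paragraph{\bf Restricted interaction graphs.}
Deligkas, Fearnley and Savani~\cite{DFS17} studied this boundary for \emph{constrained} equilibria, such as those with high social welfare. They proved \NP-hardness on planar graphs of degree three, and gave a QPTAS for bounded treewidth and logarithmically many actions. Their running time, like that of Ortiz and Irfan~\cite{OI}, is exponential in $m$. Barman, Ligett and Piliouras~\cite{BLP} allow any number of actions, but only on trees, and only when the matrix entries of high-degree players are small. These results do not say which graphs admit a QPTAS when the number of actions is unrestricted.

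\paragraph{\bf Our contribution.}
We show that two graph parameters decide the matter. One is the treewidth $w$. The other is the \emph{spider number} $\sigma$, which is the largest number of two-edge paths that start at a common vertex and are otherwise disjoint. We also track the \emph{influence} $W$ of the game, which bounds the sum of the effects that a player's neighbours can individually have on her payoff. Every game has $1\le W\le m$, so a reader interested only in the graph and the number of actions may read $m$ for $W$. Put
\[
\kappa=w+\min(\sigma,W),\qquad L=\log(nm).
\]

We give deterministic algorithms that find an $\eps$-WSNE in time $2^{O(\kappa^4L^4/\eps^4)}$, and that solve constrained problems to accuracy $\eps$ in time $2^{(\kappa+1)^{O(1/\eps)}L^4}$ (Theorem~\ref{thm:upper}). The constraints may restrict supports, probabilities and payoffs, and may ask to maximise a weighted sum of payoffs. The output is compared with all equilibria that meet the constraints, and not just with sparse ones.

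In the other direction, take any graph, any $m\ge16$ and any influence bound $1\le W\le m$. We embed End-of-Line instances of size $\kappa^{\Omega(1)}$ into games with these parameters, with $\eps=10^{-7}$ (Theorem~\ref{thm:lower}). So, if End-of-Line needs circuits of size $2^{N^{\Omega(1)}}$, then \emph{a QPTAS exists if and only if $\kappa$ is polylogarithmic}, with or without constraints (Theorem~\ref{thm:main}).

Two special cases are worth stating. For minor-closed classes with no restriction on $m$ or $W$, there is an unconditional dichotomy: constant accuracy is achievable in time $(nm)^{O(\log nm)}$ if the class omits a spider, and the problem is \PPAD-complete otherwise (Corollary~\ref{cor:minor}). For games with $W=1$, spiders play no role. This covers the common convention in which a player receives the \emph{average} of edge payoffs in $[0,1]$. For these games we get a constrained QPTAS at polylogarithmic treewidth, with any degree and any number of actions.

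Although constraints do not move the boundary, they have a cost. Under the exponential time hypothesis (ETH), the constrained problem needs time doubly exponential in $1/\eps$, even when $\kappa\le5$ (Corollary~\ref{cor:eth}). At accuracy $\Theta(1/\log n)$ it is \NP-hard on these graphs, while the unconstrained problem remains quasi-polynomial.

\paragraph{\bf Related work.}
The closest algorithms are those of~\cite{BLP,DFS17,OI} described above. Barman et al.\ ask whether their bound on matrix entries can be dropped. Since spiders are trees, our lower bound shows that it cannot, unless \PPAD{} has quasi-polynomial time algorithms. Exact equilibria are \PPAD-hard even on paths with constantly many actions~\cite{DFS20}, so the boundary we find is specific to approximation. Classifications by treewidth are known for constraint satisfaction~\cite{Grohe} and for pure equilibria of graphical games~\cite{JS}. Our use of grid minors together with a non-uniform hypothesis follows the treatment of graphical models in~\cite{CSH}.

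We borrow several tools. Sparse strategies come from~\cite{Alt,LMM,BBP}, and covering a convex hull by sparse averages is Maurey's argument, used for games in~\cite{Barman}. Linear programs were used for high-degree players in~\cite{BLP}. Smoothed best responses go back to quantal response equilibria~\cite{MP}, and Lipschitz soft-max functions are studied in~\cite{EMMZ}. We cut tree-partitions~\cite{DO} by Baker's shifting method~\cite{Baker}, as is done in~\cite{DS}, and we average local solutions of linear programs in the manner of~\cite{KMW}. Our spider construction uses Rubinstein's hypercube embedding and a quadratic payoff that he attributes to Shmaya~\cite{R15}. It also uses a matching problem modelled on the mutilated chessboard of~\cite{HG}, and the idea of reading a value at several thresholds~\cite{DGP,CDT}.

\section{Preliminaries}

We write $[k]=\{1,\dots,k\}$, and $\|\cdot\|$ is the maximum norm. A polymatrix game consists of a graph $G=(V,E)$ with $V=[n]$ and, for each edge $ij$, rational $m\times m$ matrices $A_{ij}$ and $A_{ji}$, where $m\ge2$. Under a profile $\sbf=(s_1,\dots,s_n)$ of mixed strategies, player $i$ has payoff vector $\pbf_i(\sbf)=\sum_{j\in N(i)}A_{ij}s_j$. We require that $\pbf_i(\sbf)\in[0,1]^m$ for all $i$ and $\sbf$. A strategy is \emph{$k$-uniform} if its probabilities are multiples of $1/k$. There are at most $m^k$ such strategies.

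The regret $\reg(x,p)$ of a strategy $x$ against a payoff vector $p$ comes in two versions:
\[
\max_a p_a-x\cdot p\qquad\text{and}\qquad \max_a p_a-\min_{a\in\supp(x)}p_a .
\]
A profile in which all regrets are at most $\eps$ is an $\eps$-NE for the first version, and an $\eps$-WSNE for the second. We always take $\eps\in(0,1]$, and running times omit a factor polynomial in the input length. A QPTAS runs in time $2^{\polylog(nm)}$ for each fixed $\eps$.

\paragraph{\bf Parameters.}
A tree decomposition of $G$ assigns a bag of vertices to each node of a tree, so that each edge lies in some bag, and the bags containing any given vertex form a non-empty subtree. The treewidth $w$ is the least possible size of the largest bag, minus one. The \emph{spider} with $t$ legs is the star $K_{1,t}$ with each edge subdivided once. The spider number $\sigma$ is the largest $t$ for which this is a subgraph of $G$. A largest spider with centre $v$ can be found from a maximum matching among the edges of $G-v$ that meet $N(v)$.

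Let $B_{ij}$ be obtained from $A_{ij}$ by subtracting from each row its minimum. Then $\pbf_i(\sbf)$ equals $\sum_jB_{ij}s_j$ plus a constant vector, and the normalisation gives
\begin{equation}\label{eq:range}
\sum_{j\in N(i)}\max_bB_{ij}(a,b)\le1\qquad\text{for every player $i$ and action $a$.}
\end{equation}
Let $\rho_{ij}$ be the largest entry of $B_{ij}$. The \emph{influence} of the game is $W=\max(1,\max_i\sum_j\rho_{ij})$. Summing~\eqref{eq:range} over $a$ shows that $W\le m$.

The following facts are standard. Proofs that are not given in the main text are in the appendices.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] If each strategy changes by at most $\tau$ in total variation distance (half the $\ell_1$ distance), then each payoff vector changes by at most $\tau$.
\item[(b)] For $\delta\in(0,1]$, a $\delta^2/8$-NE can be turned into a $\delta$-WSNE in polynomial time.
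\item[(c)] Let $\sbf$ be a profile, $K\subseteq V$, $\eta>0$ and $k=\lceil\eta^{-2}\ln(3nm)\rceil$. There is a profile $\sbf'$, $k$-uniform on $K$ and equal to $\sbf$ elsewhere, such that for every $i$ we have $\supp(s_i')\subseteq\supp(s_i)$, and each of $\|s_i'-s_i\|$, $\|\pbf_i(\sbf')-\pbf_i(\sbf)\|$ and $|(s_i'-s_i)\cdot\pbf_i(\sbf)|$ is at most $\eta$.
\end{enumerate}
\end{lemma}

\paragraph{\bf Constraints.}
An instance of the \emph{constrained problem} consists of a game, one of the two versions of regret, a number $\alpha\ge0$, payoff intervals $[l_i,h_i]$, probability caps $\gamma_{ia}\in[0,1]$, and weights $\lambda\in\mathbb{Q}^n$. A pair $(x,p)$ is \emph{$\eta$-good} for player $i$ if
\begin{itemize}
\item $\reg(x,p)\le\alpha+\eta$,
\item $l_i-\eta\le x\cdot p\le h_i+\eta$, and
\item $x_a\le\gamma_{ia}+\eta$ for all $a$, and $x_a=0$ whenever $\gamma_{ia}=0$.
\end{itemize}
Player $i$ is $\eta$-good in $\sbf$ if $(s_i,\pbf_i(\sbf))$ is, and $\sbf$ is \emph{$\eta$-feasible} if all players are. The objective is
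\[
g(\sbf)=\sum_i\lambda_i\,s_i\cdot\pbf_i(\sbf)=\sum_{ij\in E}g_{ij}(s_i,s_j),
\quad\text{where}\quad g_{ij}(s_i,s_j)=\lambda_i\,s_i^TA_{ij}s_j+\lambda_j\,s_j^TA_{ji}s_i .
\]
An algorithm solves the problem \emph{to accuracy $\eps$} if it returns an $\eps$-feasible profile or reports failure, and if, for every $0$-feasible profile $\sbf$, it returns a profile of value at least $g(\sbf)-\eps\|\lambda\|_1$. This covers Problems 1, 2, 4 and 6 of~\cite{DFS17}, and their Problem 3 by trying each player in turn.

\begin{lemma}\label{lem:good}
\begin{enumerate}
\item[(a)] If one of $x$ and $p$ is fixed, then being $\eta$-good is a system of polynomially many linear inequalities in the other.
\item[(b)] If $(x,p)$ is $\eta$-good and $\|p-p'\|\le\tau$, then $(x,p')$ is $(\eta+2\tau)$-good.
\item[(c)] Let $k=\lceil36\eps^{-2}\ln(3nm)\rceil$. For every $0$-feasible $\sbf$ there is a $k$-uniform $\eps/2$-feasible $\sbf^*$ with $g(\sbf^*)\ge g(\sbf)-\eps\|\lambda\|_1$.
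\end{enumerate}
\end{lemma}

\section{Hard interaction graphs}

In this section we show that a large value of $\kappa$ always causes hardness. We treat spiders first and large treewidth second. We then show that constraints force a doubly exponential dependence on the accuracy.

In the \PPAD-complete problem \emph{End-of-Line}, successor and predecessor circuits describe a directed graph on $\{0,1\}^\ell$. All in-degrees and out-degrees are at most one, and the all-zero string starts a path. The task is to find another vertex that starts or ends a path. We write $N$ for the size of the instance, and we fix $\delta=10^{-3}$.

We describe games in terms of \emph{agents}. Each player hosts at most four agents. The payoff of each action of an agent is an affine function, with values in $[0,1]$, of the mixed strategies of agents hosted by neighbouring players. A player chooses a tuple of actions, one per agent, and receives the average of their payoffs. This is a polymatrix game, because constant terms can be added to any incident matrix. By changing one entry of a tuple, we see that in a $\delta$-WSNE each agent plays only actions within $4\delta$ of its best payoff, or within $\delta$ if it is hosted alone. Unused edges get zero matrices, and we duplicate actions until everyone has $m$ of them.

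\paragraph{\bf Spiders.}
Call two points of $\{0,1,2\}^\nu$ adjacent if they differ by one in a single coordinate. Given a matching of this grid, we \emph{label} a matched point by $(i,+)$ if its partner is obtained by exchanging $0$ and $1$ in coordinate $i$, and by $(i,-)$ if it is obtained by exchanging $1$ and $2$. Partners have the same label.

\begin{lemma}\label{lem:domino}
From an End-of-Line instance we can build, in polynomial time, a circuit that computes the labels of a matching of some grid $\{0,1,2\}^\nu$, such that every unmatched point yields a solution.
\end{lemma}

We take the inputs of this circuit, at a point $c$, to be the bits $[c_i\ge1]$ and $[c_i\ge2]$. Its gates $1,\dots,M$ are in topological order and have two inputs each. For each label $e$, there is a gate $o(e)$ that has value $1$ exactly when $c$ has label $e$.

\paragraph{\bf Construction.}
The centre of the spider hosts a \emph{controller} and three \emph{evaluators}. The legs serve as memory.

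A \emph{cell} is a leg whose inner player has actions $0,\dots,7$ and whose outer player has actions $0,1$. Each cell is driven by one agent at the centre. Some actions of that agent \emph{push the cell up} and some others \emph{push it down}, and we write $q^+$ and $q^-$ for their total probabilities. The outer player gets $1/2$ for action $0$. For action $1$ she gets one seventh of the inner player's expected action. If she plays $1$ with probability $z$, then action $a$ of the inner player pays
\[
\frac12+\frac{2aT-a^2}{644},\qquad\text{where}\quad T=\frac72+10(2z-1)+13(q^+-q^-).
\]
Since $-19.5\le T\le26.5$, this lies in $[0,1]$. By the action or the support of a cell, we mean that of its inner player.

\begin{lemma}\label{lem:cell}
In a $\delta$-WSNE, the support $S$ of a cell satisfies the following.
\begin{enumerate}
\item[(a)] $S$ is a single action or two consecutive actions.
\item[(b)] If $S$ meets $\{0,1,2\}$, then $S=\{0\}$ or $q^+>1/2$. If $S$ meets $\{5,6,7\}$, then $S=\{7\}$ or $q^->1/2$.
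\item[(c)] If $q^+-q^-\ge0.9$, then $S=\{7\}$. If $q^--q^+\ge0.9$, then $S=\{0\}$.
\end{enumerate}
\end{lemma}

There are $\nu$ \emph{position cells}, which store a point of the grid. Evaluator $r\in[3]$ reads action $a$ of a position cell as
\[
\val_r(a)=[a\ge r]+[a\ge r+4]\in\{0,1,2\}.
\]
For each evaluator $r$ and gate $f$ there is a cell $(r,f)$. There is also a \emph{referee} $(r,f)$, who is the inner player of a further leg. For evaluator $r$, gate $f$ \emph{shows} the bit $b$ if cell $(r,f)$ plays $7b$. An input of the circuit shows $b$ if its value is $b$ when the action of the relevant position cell is read through $\val_r$. The remaining actions and payoffs are as follows.
\begin{itemize}
\item Evaluator $r$ has an action Idle, which pays $6/7$. It also has an action $(f,b_1,b_2)$ for each gate $f$ and bits $b_1,b_2$. Let $b$ be the output of $f$ on these bits. The action pushes cell $(r,f)$ up if $b=1$ and down if $b=0$. It pays
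\[
\tfrac27(P_1+P_2+P_3)+\tfrac17\Pr[\text{referee $(r,f)$ plays }0],
\]
where $P_1$ and $P_2$ are the probabilities that the first and second inputs of $f$ show $b_1$ and $b_2$, respectively, and $P_3$ is the probability that $f$ does not show $b$.
\item Referee $(r,f)$ gets $0.95$ for action $0$. For action $1$ she gets the probability that evaluator $r$ plays an action belonging to one of the gates $1,\dots,f$.
\item The controller has an action Idle, which pays $1/2$, and one action for each label. Label $(i,+)$ pushes position cell $i$ up, and $(i,-)$ pushes it down. Label $e$ pays $\frac13\sum_{r=1}^3\Pr[\text{cell $(r,o(e))$ plays }7]$.
\end{itemize}
The spider has $\nu+6M$ legs, and its centre has $(2\nu+1)(4M+1)^3$ actions.

\paragraph{\bf Correctness.}
Fix a $\delta$-WSNE. Call evaluator $r$ \emph{clear} if $\val_r$ is constant on the support of each position cell. A clear evaluator reads a definite point $c^r$. The referees make it concentrate on the first incorrect gate, which is then pushed too hard to remain incorrect.

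\begin{lemma}\label{lem:eval}
If evaluator $r$ is clear, then each cell $(r,f)$ has support $\{7b\}$, where $b$ is the value of gate $f$ at $c^r$.
\end{lemma}

If the stored point is matched, then the controller pushes in a direction that rules out both the point and its partner. Using three evaluators deals with a position cell that is caught between two values.

\begin{lemma}\label{lem:spider}
All three evaluators are clear, and they read the same unmatched point.
\end{lemma}

\paragraph{\bf Large treewidth.}
Here we use two known results. Chekuri and Chuzhoy~\cite[Theorem 1.1]{CC} give a randomised polynomial-time algorithm that, with high probability, finds a grid minor of side $\Omega(w^{c_0})$ in any graph of treewidth $w$, where $c_0>0$ is a constant.

Deligkas et al.~\cite[Corollary 2.3]{DFHM} show that the following problem, Pure-Circuit, is \PPAD-complete. We are given nodes, and gates of types COPY (one input, one output), NOR (two inputs, one output) and PURIFY (one input, two outputs). The nodes of a gate are distinct, and each node is an output of exactly one gate and an input of exactly one gate. We must assign $0$, $1$ or $\bot$ to each node so that:
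\begin{itemize}
\item COPY and PURIFY gates pass an input in $\{0,1\}$ to all of their outputs;
\item each PURIFY gate has at least one output in $\{0,1\}$;
\item a NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$.
\end{itemize}

\begin{lemma}\label{lem:grid}
Given a Pure-Circuit instance with $M$ gates and an $M\times M$ grid minor of $G$, we can build in polynomial time a game on $G$, with $16$ actions per player and influence $1$, in which every $\delta$-WSNE yields a solution.
\end{lemma}

Together, the two constructions cover every way in which $\kappa$ can be large.

\begin{theorem}\label{thm:lower}
There is a constant $c$ for which the following holds. Suppose that we are given an End-of-Line instance of size $N\ge2$, a graph $G$, and integers $m\ge16$ and $W\ge1$ with $w+\min(\sigma,m,W)\ge N^c$. In randomised time $\poly(nm)$ we can build, with high probability, an $m$-action game on $G$ of influence at most $W$, such that every $10^{-3}$-WSNE and every $10^{-7}$-NE yields a solution in polynomial time. Randomness is used only to find a grid minor of $G$.
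\end{theorem}

\paragraph{\bf The cost of constraints.}
By forbidding actions, we can make one player check that two large groups of her neighbours agree to within $2\eps$. A truth assignment then survives $\Theta(1/\eps)$ rounds of copying, which is enough to deliver it to exponentially many clauses.

\begin{theorem}\label{thm:sat}
Let $d\ge2$ and $h\ge1$. From a 3-CNF formula with at most $d^h$ clauses we can build, in time $\poly(d^h)$, a game with $w\le2$ and $\sigma\le d+1$, and a set of forbidden actions, with the following property. If the formula is satisfiable, then some exact equilibrium avoids the forbidden actions. Otherwise, no $\frac1{7h}$-NE avoids them.
\end{theorem}

For a formula with $M$ clauses, take $d=2$ and $h=\lceil\log_2M\rceil$. Then $\kappa\le5$, $nm=\poly(M)$, and $(\kappa+1)^{o(h)}=M^{o(1)}$. Since ETH rules out time $2^{o(M)}$ for 3-SAT~\cite{IPZ}, we obtain the following.

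\begin{corollary}\label{cor:eth}
On games with $\kappa\le5$, the constrained problem is \NP-hard at some accuracy $\eps=\Theta(1/\log n)$. Under ETH, it cannot be solved to accuracy $\eps$ in time $2^{(\kappa+1)^{o(1/\eps)}\polylog(nm)}$.
\end{corollary}

\section{Approximation schemes for the remaining graphs}

We now show that large treewidth and large spiders are the only obstacles. Components can be solved separately, and isolated players are trivial, so in describing the algorithms we assume that $G$ is connected and $n\ge2$.

\paragraph{\bf Tree decompositions.}
A decomposition with bags of size $O(w)$ can be found in time $2^{O(w)}n$~\cite{Kor}. In polynomial time it can be made binary and of height $O(\log n)$, with bags at most three times larger~\cite{BH}. We also use standard dynamic programming in the following form. Suppose that variables range over a set $U$, and that each term of a sum depends only on the variables in one bag and has values in $\mathbb{Q}\cup\{-\infty\}$. If bags have size at most $\beta$, then the sum can be maximised with $|U|^{O(\beta)}$ steps and evaluations per bag and term.

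\paragraph{\bf The core.}
A small spider number does not bound the degree. It does, however, ensure that almost all neighbours of a player lie in an independent set that is attached to the rest of the graph in a limited way.

Put $d=2\sigma+1$ and $\Delta=d(d+1)$. Call a player \emph{light} if her degree is at most $d$. Let $I$ be the set of light players who have no light neighbour. This set is independent. We call $K=V\setminus I$ the \emph{core}. Let $H$ be the graph on $K$ in which two players are adjacent if they are adjacent in $G$ or have a common neighbour in $I$.

\begin{lemma}\label{lem:core}
$H$ is connected and has maximum degree at most $\Delta$. A tree decomposition of $H$ with bags of size $\beta=O(wd)$ can be found in time $2^{O(w)}\poly(n)$.
\end{lemma}

\subsection{An algorithm for unconstrained equilibria}

We eliminate the players in $I$ by making their strategies Lipschitz functions of the core strategies. Let $t=\lceil\log_2m\rceil+1$. For a payoff vector $p$, define a strategy $\phi(p)$ by
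\[
z_a=\max\Bigl(0,\;1-\frac{\max_bp_b-p_a}{\eps}\Bigr),\qquad \phi(p)_a=\frac{z_a^t}{\sum_bz_b^t}.
\]
It uses only actions that are within $\eps$ of the best. A profile $\xbf$ of the core determines the payoff vector $\pbf_u(\xbf)$ of each $u\in I$. Let $\hat\xbf$ be the extension of $\xbf$ in which each $u\in I$ plays $\phi(\pbf_u(\xbf))$.

\begin{lemma}\label{lem:smooth}
Let $k=\lceil100t^2\eps^{-4}\ln(3nm)\rceil$. There is a $k$-uniform core profile $\xbf$ such that $\hat\xbf$ is an $\eps$-WSNE.
\end{lemma}

The players in $I$ always satisfy the $\eps$-WSNE condition in $\hat\xbf$. Whether a core player $v$ does depends only on the strategies in the closed neighbourhood $N_H[v]$. Replace each $v$ by $N_H[v]$ in the bags of the decomposition of $H$. This gives a tree decomposition with bags of size $O(wd^3)$, in which every one of these conditions lies within a bag. Dynamic programming over $k$-uniform strategies therefore finds $\xbf$ in time $m^{O(kwd^3)}$.

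\begin{theorem}\label{thm:free}
An $\eps$-WSNE can be found in time $2^{O(w(\sigma+1)^3L^4/\eps^4)}$.
\end{theorem}

\subsection{Adding constraints}

With constraints, we can no longer decide in advance how the players in $I$ respond. Once the core is fixed, their strategies can be found by a linear program, but this program spans the whole graph. We cut it into small pieces in several different ways, optimise the core against all the pieces at once, and average the solutions.

\begin{lemma}\label{lem:partition}
Let $b=4\beta^2\Delta$. Given the decomposition from Lemma~\ref{lem:core}, we can partition $K$ in polynomial time into parts of size at most $b$ that form the nodes of a rooted tree $F$. Each node of $F$ has at most $b\Delta$ children, and each edge of $H$ lies within a part or between adjacent parts.
\end{lemma}

For $u\in I$, the set $N(u)$ is a clique of $H$, so it meets one part or two adjacent parts. We add $u$ to the highest part that $N(u)$ meets. Each edge of $G$ now lies within a part or between adjacent parts.

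\paragraph{\bf Clusters.}
Let $R=\lceil8/\eps\rceil$. For each \emph{shift} $r\in\{0,\dots,R-1\}$, delete the edges of $F$ whose lower end has depth congruent to $r$ modulo $R$. The players in one of the remaining components form a \emph{cluster}. Let $\mathcal{P}_r$ be the resulting partition of $V$.

Given a core profile $\xbf$ and a cluster $Q$, consider the following program. Its variables are the strategies $y_u$ of the players $u\in I\cap Q$.
\begin{align*}
\text{maximise}\quad&\sum_{u\in I\cap Q}\ \sum_{v\in N(u)}g_{uv}(y_u,x_v)\\
\text{subject to}\quad&\text{each $u\in I\cap Q$ is $\eps/2$-good},\\
&\text{each $v\in K\cap Q$ with $N(v)\subseteq Q$ is $\eps/2$-good}.
\end{align*}
The payoff vector is fixed in the first kind of constraint, and the strategy is fixed in the second. So this is a linear program, by Lemma~\ref{lem:good}(a). Let $f_Q(\xbf)$ be its value, or $-\infty$ if it is infeasible.

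\paragraph{\bf The algorithm.}
With $k$ as in Lemma~\ref{lem:good}(c), find a $k$-uniform core profile $\xbf$ that maximises
\[
\Phi(\xbf)=\sum_{ij\in E,\ i,j\in K}g_{ij}(x_i,x_j)+\frac1R\sum_{r=0}^{R-1}\ \sum_{Q\in\mathcal{P}_r}f_Q(\xbf).
\]
If the maximum is $-\infty$, report failure. Otherwise, let $y_u^r$ be the strategy of $u\in I$ in the optimal solution computed for her cluster in $\mathcal{P}_r$. Return the profile in which the core plays $\xbf$ and each $u\in I$ plays $\frac1R\sum_ry_u^r$.

\begin{theorem}\label{thm:cons}
This algorithm solves the constrained problem to accuracy $\eps$, and can be implemented in time $2^{(w+\sigma+1)^{O(1/\eps)}L^2}$.
\end{theorem}

\subsection{Games of small influence}

It remains to treat games that contain large spiders but have small influence. The dynamic program of~\cite{DFS17} rounds each coordinate of a partial payoff vector separately, which makes its tables exponential in $m$. We instead discard a partial solution whenever one that is at least as valuable has nearly the same partial payoff vectors. These vectors are scaled convex combinations of at most $nm$ matrix columns, so only quasi-polynomially many can be far apart. A decomposition of logarithmic height keeps the accumulated error small. Appendix~\ref{app:infl} has the details.

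\begin{theorem}\label{thm:infl}
The constrained problem can be solved to accuracy $\eps$ in time $2^{O(wW^2L^4/\eps^2)}$.
\end{theorem}

With $\alpha=0$ and no other constraints, a $0$-feasible profile exists by Nash's theorem, so this algorithm also finds an $\eps$-WSNE. We use it when $W<\sigma$, and we use Theorems~\ref{thm:free} and~\ref{thm:cons} otherwise.

\begin{theorem}\label{thm:upper}
For every polymatrix game with payoffs in $[0,1]$, an $\eps$-WSNE can be found deterministically in time $2^{O(\kappa^4L^4/\eps^4)}$. The constrained problem can be solved deterministically to accuracy $\eps$ in time $2^{(\kappa+1)^{O(1/\eps)}L^4}$.
\end{theorem}

\subsection{The classification}

A \emph{family} is any set of triples $(G,m,W)$, where $m\ge16$ and $W\ge1$ are integers. Its games are all the $m$-action games on $G$ with influence at most $W$. Taking $W=m$ puts no restriction on the influence. For a triple we set $\kappa=w+\min(\sigma,m,W)$.

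A family need not have any closure property, and its graphs need not be easy to construct. We therefore use a non-uniform hypothesis.
\begin{quote}
(H) There is a $\xi>0$ such that, for all sufficiently large $N$, no circuit of size $2^{N^\xi}$ solves every End-of-Line instance of size $N$.
\end{quote}

\begin{theorem}\label{thm:main}
If $\kappa\le\polylog(nm)$ throughout a family, then its games admit a QPTAS for $\eps$-WSNE and for the constrained problem. For every other family, assuming (H), a $10^{-7}$-NE cannot be found in quasi-polynomial time.
\end{theorem}

\begin{corollary}\label{cor:minor}
Let $\mathcal{C}$ be a minor-closed class, and consider all polymatrix games on graphs in $\mathcal{C}$. If $\mathcal{C}$ omits some spider, then for each fixed $\eps$ we can find an $\eps$-WSNE, and solve the constrained problem to accuracy $\eps$, in time $(nm)^{O(\log nm)}$. Otherwise, finding a $10^{-7}$-NE is \PPAD-complete.
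\end{corollary}

This running time is nearly optimal. Under the exponential time hypothesis for \PPAD, a single edge already requires time $m^{\log^{1-o(1)}m}$ for a small constant $\eps$~\cite{R16}.

\section{Further work}

Our upper and lower bounds agree only up to a polynomial in $\kappa$ in the exponent. What is the exact dependence on $w$ and $\sigma$? We have also made no effort to optimise the constant $10^{-7}$, and more graphs may become tractable at larger values of $\eps$. Finally, suppose that each player receives the plain average of edge payoffs in $[0,1]$. Our algorithms then apply with $W=1$, but the gaps in Lemma~\ref{lem:grid} shrink as degrees grow. Which graphs of large treewidth and large degree are tractable under that convention?

\appendix

\section{Proofs of Lemmas~\ref{lem:basic} and~\ref{lem:good}}

\begin{proof}[of Lemma~\ref{lem:basic}]
(a) Entry $a$ of $B_{ij}s_j$ changes by at most $\tau\max_bB_{ij}(a,b)$. Sum over $j$ and use~\eqref{eq:range}.

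(b) Each player puts probability at most $\delta/4$ on actions that are more than $\delta/2$ below her best. Move this probability to a best action. By (a), each action that is now played is within $\delta/2+2\cdot\delta/4$ of the best.

(c) Draw $k$ independent profiles, in each of which every $i\in K$ plays an action sampled from $s_i$ and the other players follow $\sbf$. Let $\sbf'$ be their average. Consider the entries of $s_i'$, the entries of $\pbf_i(\sbf')$, and the numbers $s_i'\cdot\pbf_i(\sbf)$. Each of these at most $3nm$ quantities is an average of $k$ independent variables in $[0,1]$, and its mean is the corresponding quantity for $\sbf$. By Hoeffding's inequality, the probability that any of them deviates by more than $\eta$ is at most $6nm\,e^{-2k\eta^2}\le2/(3nm)<1$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:good}]
(a) Only the regret condition needs comment. The first version says that $p_a-x\cdot p\le\alpha+\eta$ for all $a$. For fixed $x$, the second says that $p_a-p_b\le\alpha+\eta$ for all $a$ and all $b\in\supp(x)$. For fixed $p$, it says that certain entries of $x$ are zero.

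(b) The payoff changes by at most $\tau$, and either regret by at most $2\tau$.

(c) Apply Lemma~\ref{lem:basic}(c) with $K=V$ and $\eta=\eps/6$. Supports do not grow, probabilities change by at most $\eta$, and expected payoffs change by at most $2\eta$. Either regret therefore grows by at most $3\eta=\eps/2$, and $g$ changes by at most $2\eta\|\lambda\|_1$. \qed
\end{proof}

\section{Proof of Lemma~\ref{lem:domino}}

\begin{proof}
Discard self-loops. Following~\cite[Section 4.1]{R15}, replace each arc $u\to v$ by the path
\[
(u,u,0)\to\dots\to(u,v,0)\to(u,v,1)\to\dots\to(v,v,1)\to(v,v,0)
\]
in $\{0,1\}^{2\ell+1}$, where the differing bits are changed from left to right. An interior point of the form $(u,\cdot,0)$ can belong only to the arc leaving $u$, and one of the form $(\cdot,v,1)$ only to the arc entering $v$. So the paths are internally disjoint, and successors and predecessors can be computed in polynomial time. We regard the result as a directed graph on $X=\{0,1,2\}^{2\ell+1}$, with all other points isolated. Its arcs join adjacent points, the point $\mathbf 0$ starts a path, and every other end of a path yields a solution.

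We now define a matching of $\{0,1,2\}\times X$. Let $\pi(x)\in\{0,1\}$ be the parity of the coordinate sum of $x$. Call $(\pi(x),x)$ the out-copy of $x$, and $(1-\pi(x),x)$ its in-copy.
\begin{itemize}
\item For each arc $x\to x'$, match the out-copy of $x$ to the in-copy of $x'$. These are adjacent, because $\pi(x)=1-\pi(x')$.
\item For each isolated $x$, match its two copies to each other.
\item For each $x\ne\mathbf 0$, match $(2,x)$ to $(2,x')$, where $x'$ is obtained by exchanging $1$ and $2$ in the first non-zero coordinate of $x$.
\item Match $(2,\mathbf 0)$ to $(1,\mathbf 0)$. The latter is the in-copy of $\mathbf 0$, so it has not been used.
\end{itemize}
Partners can be computed in polynomial time. The unmatched points are the out-copies of points that end a path, and the in-copies of points other than $\mathbf 0$ that start one. \qed
\end{proof}

\section{Proof of Lemma~\ref{lem:cell}}

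\begin{proof}
Action $a+1$ pays $(2T-2a-1)/644$ more than action $a$, and $644\delta<1$. Hence every $a\in S$ satisfies
\begin{equation}\label{eq:target}
T<a+1\ \text{ if }a<7,\qquad\text{and}\qquad T>a-1\ \text{ if }a>0.
\end{equation}
If $a<a'$ are both in $S$, then $a'-1<T<a+1$. This proves (a).

Suppose that $S$ meets $\{0,1,2\}$. By (a), the expected action is at most $3$. Since $3/7<1/2-\delta$, we have $z=0$. If $q^+\le1/2$, then $T\le3.5-10+6.5=0$, and~\eqref{eq:target} gives $S=\{0\}$. Similarly, if $S$ meets $\{5,6,7\}$, then the expected action is at least $4$, and $z=1$. If $q^-\le1/2$, then $T\ge7$, and so $S=\{7\}$. This proves (b).

If $q^+-q^-\ge0.9$, then $T\ge5.2$, so $S\subseteq\{5,6,7\}$ by~\eqref{eq:target}. As $q^-\le0.1$, part (b) gives $S=\{7\}$. If $q^--q^+\ge0.9$, then $T\le1.8$, so $S\subseteq\{0,1,2\}$, and (b) gives $S=\{0\}$. \qed
\end{proof}

\section{Proof of Lemma~\ref{lem:eval}}

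\begin{proof}
We use induction on $f$. The inputs of the circuit and the gates before $f$ show their correct values with probability one. Consider an action of a gate $f'\le f$. If its bits are not the correct inputs of $f'$, then $P_1=0$ or $P_2=0$. If they are correct and $f'<f$, then $P_3=0$. In both cases the action pays at most $5/7$, and it is not played, because Idle pays $6/7$.

Among the actions of gates $1,\dots,f$, this leaves only the action $a^*$ of gate $f$ with the correct inputs. Let $q$ be its probability. Assume that $b=1$; the case $b=0$ is symmetric. Then cell $(r,f)$ has $q^+=q$ and $q^-=0$.

Suppose that the support of this cell is not $\{7\}$. By Lemma~\ref{lem:cell}(b), the support does not contain $7$, so $a^*$ has $P_1=P_2=P_3=1$. By Lemma~\ref{lem:cell}(c) we have $q<0.9$, so referee $(r,f)$ plays $0$. Thus $a^*$ pays $1$, and Idle is not played.

Let $f''$ be the last gate that has an action in the evaluator's support. Action $1$ of referee $(r,f'')$ pays $1$, so she plays it with probability one. Every action of $f''$ then pays at most $6/7<1-4\delta$. This contradicts the fact that one of them is played. \qed
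\end{proof}

\section{Proof of Lemma~\ref{lem:spider}}

\begin{proof}
Call a position cell \emph{resting} if its support is $\{0\}$, a subset of $\{3,4\}$, or $\{7\}$. All evaluators read such a cell as $0$, $1$ or $2$, respectively. By Lemma~\ref{lem:cell}, if cell $i$ is not resting, then one of the following holds.
\begin{itemize}
\item Its support lies in $\{0,1,2,3\}$, and the controller plays $(i,+)$ with probability more than $1/2$.
\item Its support lies in $\{4,5,6,7\}$, and the controller plays $(i,-)$ with probability more than $1/2$.
\end{itemize}
So at most one position cell is not resting. Two consecutive actions are distinguished by at most one of the functions $\val_r$. Hence at least two evaluators are clear.

We claim that two clear evaluators cannot read points with the same label $e$. If they did, then by Lemma~\ref{lem:eval} the label $e$ would pay at least $2/3$, and every other label at most $1/3$. The controller would play $e$ with probability one. If $e=(i,+)$, then Lemma~\ref{lem:cell}(c) would make cell $i$ read as $2$, whereas points with this label have $c_i\in\{0,1\}$. If $e=(i,-)$, then the cell would read as $0$, whereas $c_i\in\{1,2\}$. This proves the claim.

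Now suppose that cell $i$ is not resting, and let $e$ be the label that is played with probability more than $1/2$. It pays at least $1/2-4\delta>1/3$, so some clear evaluator reads a point $c$ with label $e$. Every clear evaluator reads a point that agrees with $c$ outside coordinate $i$. Its $i$th coordinate lies in $\{0,1\}$ if $e=(i,+)$, and in $\{1,2\}$ if $e=(i,-)$. So this point is $c$ or the partner of $c$, and it has label $e$. This contradicts the claim.

Hence all position cells are resting, and all evaluators are clear and read the same point. By the claim, this point has no label. \qed
\end{proof}

\section{Proof of Lemma~\ref{lem:grid}}

\begin{proof}
Let $Z_{ab}$, for $a,b\in[M]$, be the disjoint connected branch sets of the minor. Represent gate $a$ by a vertex $v_a\in Z_{aa}$. For each node that is an output of gate $a$ and an input of gate $b$, choose a simple path from $v_a$ to $v_b$ within the branch sets of row $a$ and column $b$. Note that $a\ne b$.

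A vertex of $Z_{ab}$ lies only on paths that leave gate $a$ or enter gate $b$, so it lies on at most four paths. Moreover, $v_a$ is an end of every path that contains it. For each path we place one agent on each of its vertices except the last. No player hosts more than four agents.

Each agent has two actions, as in the gadgets of~\cite{DFHM}. Action $1$ pays a \emph{signal}, and action $0$ pays a constant \emph{threshold}. An agent that is not first on its path has threshold $1/2$, and its signal is the probability that the previous agent plays $1$.

The first agents implement the gates. Let $x$, and also $x'$ for a NOR gate, be the probabilities that the last agents on the incoming paths play $1$. These agents are hosted by neighbours of the gate's vertex.
\begin{itemize}
\item The output of COPY has signal $x$ and threshold $1/2$.
\item The output of NOR has signal $1-(x+x')/2$ and threshold $3/4$.
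\item The two outputs of PURIFY have signal $x$, and thresholds $1/4$ and $3/4$.
\end{itemize}
Each player has at most $16$ actions. The coefficients of the variables in each signal have total absolute value one, so the influence is $1$.

In a $\delta$-WSNE, an agent whose signal is at least $1/4$ above its threshold plays $1$, and one whose signal is at least $1/4$ below plays $0$. Give a node the value $0$ or $1$ if its first agent plays that action purely, and the value $\bot$ otherwise. Pure values are copied along whole paths, so every rule with a pure premise is obeyed. In a PURIFY gate, the first output is $1$ if $x\ge1/2$, and the second is $0$ if $x\le1/2$. So the assignment is a solution. \qed
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Either $w\ge N^c/2$ or $\min(\sigma,m,W)\ge N^c/2$.

In the first case, reduce the instance to Pure-Circuit with $M=\poly(N)$ gates. For large enough $c$, the algorithm of~\cite{CC} finds an $M\times M$ grid minor, and we apply Lemma~\ref{lem:grid}.

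In the second case, use the spider game. It needs $\poly(N)$ legs and actions, and its influence is at most its number of actions before duplication. For large enough $c$, it fits into a largest spider of $G$ within the bounds $m$ and $W$. Lemmas~\ref{lem:domino} and~\ref{lem:spider} then apply.

In both cases every $\delta$-WSNE yields a solution. Since $10^{-7}\le\delta^2/8$, so does every $10^{-7}$-NE, by Lemma~\ref{lem:basic}(b). \qed
\end{proof}

\section{Proof of Theorem~\ref{thm:sat}}

\begin{proof}
Repeat clauses until there are $d^h$ of them, and assign them to the leaves of a complete $d$-ary tree of depth $h$. Each node of the tree is a player. Replace each tree edge $e$ by a set of players $(e,j)$, one for each variable $j$, each adjacent to both ends of $e$. These players have actions True and False, and payoff zero. Let $y_{e,j}$ be the probability of True.

The graph has treewidth at most two. The legs of a spider centred at a tree node end at distinct tree neighbours of that node, and all other players have degree two. So $\sigma\le d+1$.

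An internal node has an action Pass, which pays $1/2$. For each variable $j$ and each ordered pair $e,e'$ of incident tree edges, it has a forbidden action that pays $(1+y_{e,j}-y_{e',j})/2$. A leaf with incident edge $e$ has a forbidden action that pays $1$. For each literal of its clause, it has an action that pays the literal's value on $e$, which is $y_{e,j}$ or $1-y_{e,j}$.

Given a satisfying assignment, let the players $(e,j)$ follow it, let internal nodes play Pass, and let each leaf choose a true literal. This is an exact equilibrium.

Conversely, let $\eps=1/(7h)$, and take an $\eps$-NE that avoids the forbidden actions. Then $|y_{e,j}-y_{e',j}|\le2\eps$ whenever $e$ and $e'$ share a node, and each leaf has a literal of value at least $1-\eps$ on its edge. Fix an edge $e_0$ at the root. Every leaf edge is reached from $e_0$ in at most $h$ steps between edges that share a node. So each clause has a literal whose value on $e_0$ is at least $1-(2h+1)\eps>1/2$. Setting variable $j$ to true exactly when $y_{e_0,j}>1/2$ therefore satisfies the formula. \qed
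\end{proof}

\section{Proof of Lemma~\ref{lem:core}}

\begin{proof}
Since $I$ is independent, a path of $G$ between core players becomes a path of $H$ when its vertices in $I$ are skipped. So $H$ is connected.

Fix $v\in K$. Let $C$ be the vertex set of a maximal spider with centre $v$, possibly with no legs, so that $|C|\le d$. By maximality,
\begin{equation}\label{eq:max}
N(u)\subseteq C\qquad\text{for every }u\in N(v)\setminus C.
\end{equation}
Let $z\notin C$ be a neighbour of $v$ in $H$. We claim that $z$ is adjacent in $G$ to a light member of $C$.
\begin{itemize}
\item Suppose that $z\in N(v)$. Then $N(z)\subseteq C$ by~\eqref{eq:max}, so $z$ is light. Since $z\notin I$, it has a light neighbour, and this neighbour lies in $C$.
\item Suppose that $v$ and $z$ have a common neighbour $u\in I$. Then $N(u)\not\subseteq C$, so $u\in C$ by~\eqref{eq:max}, and $u$ is light.
\end{itemize}
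Hence $v$ has at most $d+d^2$ neighbours in $H$.

Finally, take a decomposition of $G$ with bags of size $O(w)$, and replace each $u\in I$ by $N(u)$ in every bag. Bags grow by a factor of at most $d$, and all edges of $H$ are covered. The bags that now contain $v\in K$ form the union of the subtree of $v$ and the subtrees of its neighbours in $I$. Each of the latter meets the former, so this union is connected. \qed
\end{proof}

\section{Proof of Lemma~\ref{lem:smooth}}

\begin{proof}
We first show that $\phi(p)$ and $\phi(p')$ are at total variation distance at most $4t\|p-p'\|/\eps$. Move from $p$ to $p'$ along a straight line in unit time. Each $z_a$ is piecewise linear in time, with $|\dot z_a|\le2\|p-p'\|/\eps$. Put $Z=\sum_az_a^t$. Since some $z_a$ equals $1$, we have $Z\ge1$, and H\"older's inequality gives $\sum_az_a^{t-1}\le m^{1/t}Z^{1-1/t}\le2Z$. Therefore
\[
\sum_a|\dot\phi_a|\le\frac2Z\sum_at\,z_a^{t-1}|\dot z_a|\le\frac{8t}{\eps}\|p-p'\| .
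\]
Integrating and halving gives the bound.

Next, map each core profile $\xbf$ to the set of core profiles in which each $v$ uses only actions that maximise $\pbf_v(\hat\xbf)$. These sets are non-empty and convex. The correspondence has a closed graph, because $\hat\xbf$ is continuous in $\xbf$. By Kakutani's theorem it has a fixed point. Let $\sbf$ be the extension of this fixed point to $V$.

Apply Lemma~\ref{lem:basic}(c) to $\sbf$ and $K$ with $\eta=\eps^2/(10t)$. Let $\sbf'$ be the result, and let $\xbf$ be its restriction to $K$. The profiles $\sbf'$ and $\hat\xbf$ differ only on $I$, where $u$ plays $\phi(\pbf_u(\sbf))$ and $\phi(\pbf_u(\sbf'))$, respectively. These strategies are within $4t\eta/\eps$ in total variation. By Lemma~\ref{lem:basic}(a), each $v\in K$ has
\[
\|\pbf_v(\hat\xbf)-\pbf_v(\sbf)\|\le\frac{4t\eta}{\eps}+\eta\le\frac\eps2 .
\]
Every action in $\supp(x_v)$ is a best response in $\sbf$, and so is within $\eps$ of the best in $\hat\xbf$. The players in $I$ meet the same condition by the definition of $\phi$. \qed
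\end{proof}

\section{Proof of Lemma~\ref{lem:partition}}

\begin{proof}
We give a recursive procedure. Its input is a connected induced subgraph $C$ of $H$ and a non-empty set $S$ of at most $2\beta\Delta$ of its vertices. Its output is a partition of $C$ of the required kind, whose root part contains $S$. We start with $C=H$ and a single vertex.

Restrict the tree decomposition to $C$, and root its tree $T$. For each vertex of $S$, mark a node whose bag contains it. Let $Y$ be the closure of the marked nodes under lowest common ancestors. Then $|Y|\le2|S|$. Each component of $T-Y$ is adjacent to at most two nodes of $Y$, one above it and one below it, since two nodes below it would have their lowest common ancestor inside it. Let the root part $X$ be the union of the bags of $Y$. We have $S\subseteq X$ and $|X|\le b$.

Let $C'$ be a component of $C-X$. The nodes whose bags meet $C'$ form a subtree that avoids $Y$, so they lie in one component $T'$ of $T-Y$. A vertex of $X$ with a neighbour in $C'$ occurs both in a bag of $T'$ and in a bag of $Y$. It therefore occurs in one of the at most two bags of $Y$ adjacent to $T'$. Hence the set $S'$ of vertices of $C'$ with a neighbour in $X$ has size at most $2\beta\Delta$. It is non-empty, because $C$ is connected.

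Recurse on $(C',S')$, and make the resulting root a child of $X$. All edges between $X$ and $C'$ end in that child. Every component of $C-X$ has an edge to $X$, so there are at most $b\Delta$ children. \qed
\end{proof}

\section{Proof of Theorem~\ref{thm:cons}}

\begin{proof}
\emph{Feasibility.} Suppose that the algorithm returns $\sbf$. Let $\sbf^r$ be the profile in which the core plays $\xbf$ and each $u\in I$ plays $y_u^r$. Then $\sbf$ is the average of the $\sbf^r$.

A player $u\in I$ has the same payoff vector in all of these profiles, and is $\eps/2$-good in each $\sbf^r$. By Lemma~\ref{lem:good}(a), she is $\eps/2$-good in $\sbf$.

Now let $v\in K$ lie in a part of depth $\ell$. Unless $r$ is congruent to $\ell$ or $\ell+1$ modulo $R$, no edge of $F$ at this part is deleted. Then $N(v)$ lies in the cluster of $v$, and $v$ is $\eps/2$-good in $\sbf^r$. Let $\bar p$ be the average of $\pbf_v(\sbf^r)$ over these $R-2$ shifts. By Lemma~\ref{lem:good}(a), the pair $(x_v,\bar p)$ is $\eps/2$-good. The vector $\pbf_v(\sbf)$ is the average over all $R$ shifts, and all the vectors involved lie in $[0,1]^m$. Hence $\|\pbf_v(\sbf)-\bar p\|\le2/R\le\eps/4$, and $v$ is $\eps$-good by Lemma~\ref{lem:good}(b).

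\emph{Value.} Every edge has at most one end in $I$, so $g$ is affine in the strategies of $I$ when the core is fixed. Thus $g(\sbf)=\frac1R\sum_rg(\sbf^r)=\Phi(\xbf)$.

Given any $0$-feasible profile, let $\sbf^*$ be the profile from Lemma~\ref{lem:good}(c), and let $\xbf^*$ be its restriction to the core. For each cluster $Q$, the restriction of $\sbf^*$ to $I\cap Q$ is feasible for the program that defines $f_Q(\xbf^*)$. So $\Phi(\xbf^*)\ge g(\sbf^*)$. The algorithm therefore does not fail, and $g(\sbf)\ge g(\sbf^*)$, as required.

\emph{Running time.} Give each node of $F$ a bag consisting of the core players in parts at distance at most $R$ from it. The bags containing a given player form a ball in $F$, which is connected. The parts in a cluster $Q$, and the parts adjacent to them, are within distance $R$ of the top node of $Q$. So each $f_Q$ depends only on the strategies in one bag, and the same holds for each term $g_{ij}$ of $\Phi$. The bags have size at most
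\[
b(b\Delta+2)^R=(w+\sigma+1)^{O(1/\eps)}.
\]
Each variable has at most $m^k=2^{O(L^2/\eps^2)}$ values, and each term can be evaluated in polynomial time. Dynamic programming therefore maximises $\Phi$ within the stated time. \qed
\end{proof}

\section{Proof of Theorem~\ref{thm:infl}}\label{app:infl}

Take a rooted binary tree decomposition of $G$ with bags $X_t$ of size $O(w)$ and an empty root bag. Leaves have height $1$, and the root has height $D=O(\log n)$. Assign each edge of $G$ to one node whose bag contains both of its ends. Let $V_t$ be the union of the bags in the subtree of $t$, and let $E_t$ be the set of edges assigned to that subtree. For a profile $\sbf$ of $V_t$ and a player $i$, define
\[
P_i^t(\sbf)=\sum_{j:\,ij\in E_t}B_{ij}s_j,\qquad
W_i^t=\sum_{j:\,ij\in E_t}\rho_{ij},\qquad
g^t(\sbf)=\sum_{ij\in E_t}g_{ij}(s_i,s_j).
\]
All edges of a player in $V_t\setminus X_t$ lie in $E_t$, so $\sbf$ determines whether she is $\eps$-good. Let $k$ be as in Lemma~\ref{lem:good}(c), and put $\theta=\eps/(4DW)$.

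\paragraph{\bf The algorithm.}
Working upwards, we compute for each node $t$ a table of $k$-uniform profiles of $V_t$.
\begin{enumerate}
\item Form every consistent combination of a $k$-uniform profile of $X_t$ with one entry from the table of each child.
\item Discard the combinations in which some player of $V_t\setminus X_t$ is not $\eps$-good.
\item Scan the rest in order of non-increasing $g^t$. Keep $\sbf$ unless some profile $\sbf'$ that has already been kept agrees with it on $X_t$ and has $\|P_i^t(\sbf)-P_i^t(\sbf')\|\le\theta W_i^t$ for all $i\in X_t$.
\end{enumerate}
At most one profile is kept at the root. We return it, or report failure if there is none. By step 2, a returned profile is $\eps$-feasible.

\paragraph{\bf Correctness.}
Let $\sbf^*$ be $k$-uniform and $\eps/2$-feasible. We claim that the table of a node $t$ of height $h$ contains a profile $\sbf$ that agrees with $\sbf^*$ on $X_t$ and satisfies
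\[
g^t(\sbf)\ge g^t(\sbf^*),\qquad\|P_i^t(\sbf)-P_i^t(\sbf^*)\|\le h\theta W_i^t\quad\text{for all }i\in X_t.
\]
At the root, this claim and Lemma~\ref{lem:good}(c) give the required guarantee.

We use induction on $h$. Combine $\sbf^*$ on $X_t$ with the entries that the claim provides for the children. A player who occurs in more than one of these pieces lies in $X_t$ and in the bag of each child concerned. So the combination is consistent. Its value is at least $g^t(\sbf^*)$, because $g^t$ is a sum over edges.

A player $i\in V_t\setminus X_t$ belongs to $V_{t'}$ for exactly one child $t'$, and all of her edges lie in $E_{t'}$. If $i\notin X_{t'}$, then she is $\eps$-good by step 2 at $t'$. Otherwise she plays $s_i^*$, and her payoff vector is within $D\theta W=\eps/4$ of $\pbf_i(\sbf^*)$. She is then $\eps$-good by Lemma~\ref{lem:good}(b). So the combination survives step 2.

For $i\in X_t$, the edges assigned to $t$ cause no error in $P_i^t$. The children cause an error of at most $\sum_{t'}(h-1)\theta W_i^{t'}\le(h-1)\theta W_i^t$. Step 3 either keeps the combination, or keeps a profile of at least the same value whose error is larger by at most $\theta W_i^t$. This proves the claim.

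\paragraph{\bf Running time.}
If $W_i^t=0$, then $P_i^t$ is identically zero. Otherwise, $P_i^t(\sbf)/W_i^t$ is a convex combination of the columns of the matrices $B_{ij}/\rho_{ij}$ with $ij\in E_t$ and $\rho_{ij}>0$. There are at most $nm$ such columns, and they lie in $[0,1]^m$.

Sample $J=\lceil4\theta^{-2}\ln(2m)\rceil$ columns according to this combination. By Hoeffding's inequality, their average is within $\theta/2$ of $P_i^t(\sbf)/W_i^t$, except with probability at most $2m\,e^{-J\theta^2/2}<1$. So we can associate such a sequence of $J$ columns with each kept profile and each $i\in X_t$ that has $W_i^t>0$.

By step 3, two kept profiles cannot have both the same strategies on $X_t$ and the same sequences. Each table therefore has at most
\[
\bigl(m^k(nm)^J\bigr)^{|X_t|}=2^{O(wW^2L^4/\eps^2)}
\]
entries, and the running time is polynomial in this bound. \qed

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:minor}}

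\begin{proof}[of Theorem~\ref{thm:main}]
A game described by $(G,m,W)$ has influence at most $\min(m,W)$, so the first statement follows from Theorem~\ref{thm:upper}.

Now suppose that $\kappa$ is not polylogarithmically bounded, and that some algorithm finds a $10^{-7}$-NE of the games in the family in time $2^{O(L^a)}$, where $a\ge1$. Let $c$ be the constant of Theorem~\ref{thm:lower}, and choose $a'>ac/\xi$. The family contains triples with $\kappa\ge L^{a'}$ and with $\kappa$ arbitrarily large.

For such a triple, put $N=\lfloor\kappa^{1/c}\rfloor$. Fix the graph, and the spider or grid minor used in Theorem~\ref{thm:lower}, as advice. Building the game, running the algorithm and decoding its output solves every End-of-Line instance of size $N$ in time $2^{O(L^a)}\le2^{O(N^{ac/a'})}$. This gives circuits of size $2^{O(N^{ac/a'})}$ for infinitely many $N$, which contradicts (H). \qed
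\end{proof}

\begin{proof}[of Corollary~\ref{cor:minor}]
Suppose that $\mathcal{C}$ omits some spider. Then $\sigma$ is bounded on $\mathcal{C}$. That spider is a minor of some grid, so $\mathcal{C}$ omits the grid too, and $w$ is bounded by~\cite{CC}. Theorem~\ref{thm:cons} gives time $2^{O(L^2)}$ for fixed $\eps$. With $\alpha=0$ and no other constraints, it finds an $\eps$-WSNE.

If $\mathcal{C}$ contains every spider, then Lemmas~\ref{lem:basic}(b), \ref{lem:domino} and~\ref{lem:spider} give a deterministic polynomial-time reduction from End-of-Line. Membership in \PPAD{} holds for all polymatrix games~\cite{DGP}. \qed
\end{proof}

\end{document}
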